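# Incremental Gradient Descent with Nonconvex Components Needs Nearly κ² Epochs Under Every Step Size Schedule

Claude

*Autonomous unpublished manuscript*

## Abstract

On strongly convex sums of nonconvex functions, Incremental Gradient Descent (IGD) can be very slow while the number of epochs $K$ is below the condition number $\kappa$ (Kim et al., 2025). The known convergence guarantee, however, starts only at $K\gtrsim(1+P)\kappa$, where $P$ bounds the relative error of the component gradients and can be of order $\kappa$. It has been unclear whether this longer wait is necessary, and whether varying step sizes can shorten it. We prove that it is necessary, up to polylogarithmic factors, for every predetermined sequence of nonnegative step sizes, provided there are enough components. The step size may change at every iteration and may be arbitrarily large. In particular, IGD can need $\Omega(\kappa^2/\log^4\kappa)$ epochs to reduce the optimality gap by a constant factor, even when the average is quadratic and every component gradient vanishes at the optimum. The same construction shows that no schedule improves the rate $L^2G^2/(\mu^3K^2)$ beyond polylogarithmic factors. For quadratic components, we prove that the threshold is $\kappa\sqrt P$, with matching lower and upper bounds.

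## 1 Introduction

We consider the finite-sum problem
$$\min_{\mathbf x}\ F(\mathbf x):=\frac1n\sum_{i=1}^n f_i(\mathbf x),$$
where $F$ is $\mu$-strongly convex and each $f_i$ is $L$-smooth. Permutation-based SGD solves it in epochs, each of which takes one gradient step on every component. Its simplest form, Incremental Gradient Descent (IGD), always uses the order $1,\dots,n$.

Kim et al. (2025) divide the behavior of IGD at $K\approx\kappa:=L/\mu$ epochs, under the condition
$$\|\nabla f_i-\nabla F\|\le G+P\|\nabla F\|.$$
In the *small epoch regime*, nonconvex components can make the error exponentially large. In the *large epoch regime*, they cost only a factor of $\kappa$, and the optimality gap is $\tilde O(L^2G^2/(\mu^3K^2))$.

This leaves two questions. First, their upper bound needs $K\gtrsim(1+P)\kappa$. Smoothness and strong convexity alone give only $P=O(\kappa)$, so the range $\kappa\ll K\ll\kappa^2$ has no guarantee. Second, their lower bounds assume a constant step size, and they point out that a varying one might do better. This is a real possibility, since well-chosen schedules accelerate full gradient descent (Altschuler and Parrilo, 2025).

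We show that the slow phase lasts about $P\kappa$ epochs, and that no schedule substantially shortens it.

### 1.1 Summary of Our Contributions

Let $\Delta$ be the initial optimality gap, and put
$$\rho:=P+\frac{G}{\sqrt{\mu\Delta}}.$$

**Table 1.** Epochs needed by IGD to reduce the gap by a constant factor, for $P\le\kappa$ and $\rho$ above a universal constant. The theorems give the full hypotheses.

| Components | Step sizes | Epochs | Main condition |
|---|---|---|---|
| Smooth | Constant | $O(\kappa\rho)$, Kim et al. (2025) | |
| Smooth | Constant | $\Omega(\kappa\rho)$, Theorem 3.1 | $n\ge4$ |
| Smooth | Any in $[0,2/L]$ | $\Omega(\kappa\rho/\log^4\rho)$, Theorem 3.3(a) | $n\ge\rho$ |
| Smooth | Any in $[0,\infty)$ | $\Omega(\kappa\rho/\log^4\rho)$, Theorem 3.3(b) | $P\ge3$, $n\ge C(\rho+K)$ |
| Quadratic, $G=0$ | Any in $[0,\infty)$ | $\Omega(\kappa\sqrt P)$, Theorem 4.1 | $n\ge CPK$ |
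| Quadratic, $G=0$ | Constant | $O(\kappa\sqrt P\log\kappa)$, Theorem 4.2 | |

- In Section 3.1, we show that the epoch requirement and the rate of Kim et al. are both tight for constant step sizes.
- In Section 3.2, we prove our main result: both remain tight, up to polylogarithmic factors, when all $nK$ step sizes are chosen freely.
- In Section 4, we determine the threshold for quadratic components. It is polynomially smaller, so quadratic instances cannot establish the $P\kappa$ threshold.

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$ and use $\|\cdot\|$ for the Euclidean and operator norms. The minimizer of $F$ is $\mathbf x^*$, and $\operatorname{gap}(\mathbf x):=F(\mathbf x)-F(\mathbf x^*)$. In each statement, $c$ and $C$ are sufficiently small and sufficiently large universal positive constants, which we do not optimize. The symbols $\lesssim$, $\gtrsim$ and $\tilde O$ hide logarithms and appear only in discussion.

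### 2.1 Definitions and Assumptions

**Assumption 2.1.** The function $F$ is $\mu$-strongly convex, and each $\nabla f_i$ is $L$-Lipschitz.

**Assumption 2.2.** For all $\mathbf x$ and $i$, we have $\|\nabla f_i(\mathbf x)-\nabla F(\mathbf x)\|\le G+P\|\nabla F(\mathbf x)\|$.

An *instance* consists of the components and an initial point $\mathbf x_0$. For fixed $n,\mu,L$, let $\mathcal F(G,P)$ be the class of instances that satisfy both assumptions. An instance is *quadratic* if every $f_i$ is a polynomial of degree at most two.

Assumption 2.1 implies Assumption 2.2 with $G=\max_i\|\nabla f_i(\mathbf x^*)\|$ and $P=2\kappa$. Restricting our lower bounds to $P\le\kappa$ therefore loses only a constant factor.

### 2.2 Algorithms

A *schedule* is an array of numbers $\eta_i^k\ge0$, for $i\in[n]$ and $k\in[K]$. It may depend on $n,K,\mu,L,G,P,\Delta$, but not otherwise on the instance. IGD starts from $\mathbf x_0^1=\mathbf x_0$, performs
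$$\mathbf x_i^k=\mathbf x_{i-1}^k-\eta_i^k\nabla f_i(\mathbf x_{i-1}^k),\qquad \mathbf x_0^{k+1}=\mathbf x_n^k,$$
and outputs $\mathbf x_n^K$. This model covers decay, warm-up, cyclic schedules, occasional long steps and skipped components.

### 2.3 What is known so far?

**Convex Components.** Safran and Shamir (2020) prove a lower bound of $\Omega(G^2/(\mu K^2))$ for IGD. Following Mishchenko et al. (2020), Liu and Zhou (2024) obtain the upper bound $\tilde O(LG^2/(\mu^2K^2))$ for $K\gtrsim\kappa$. Kim et al. (2025) match it.

**Nonconvex Components.** The closest work is Kim et al. (2025). Their Theorem 3.5 gives an exponential lower bound for $P=3$ and $K\le\kappa/4$. Their Theorem 4.3 gives $\Omega(L^2G^2/(\mu^3K^2))$ when $P=\kappa\ge n$ and $K\ge\max\{\kappa^3/n^2,\kappa^{3/2}\}$. Both use quadratic instances and constant step sizes, and both bounds vanish when $G=0$.

Similar epoch requirements occur for other orders. Cha et al. (2023) assume $K\gtrsim(1+P)\kappa$ for gradient balancing. For Random Reshuffling, Li (2026) assumes $K\gtrsim\kappa^2$, while Ahn et al. (2020) assume $K\gtrsim\kappa+\kappa^{3/2}/\sqrt n$ on quadratics.

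**Varying Step Sizes.** For full gradient descent, the silver schedule needs only about $\kappa^{0.79}$ iterations (Altschuler and Parrilo, 2025). Ma and Chen (2026), Jung et al. (2026) and Liu and Ye (2026) prove lower bounds for predetermined schedules on a single function. For shuffling methods on smooth strongly convex sums, the lower bounds tabulated in the survey of Emmanouilidis (2027, Table 3) all assume a constant step size.

### 2.4 Why Do Existing Lower Bounds Require Constant Step Sizes?

The usual argument splits the possible values of $\eta$ into a few ranges and builds one hard coordinate for each range (Safran and Shamir, 2021; Cha et al., 2023; Kim et al., 2025). A schedule can pass through all the ranges and solve the coordinates one after another.

A schedule can also reweight the components within an epoch, which lets it choose where each component is evaluated. We therefore adapt the instance to the whole trajectory. The trajectory depends on the instance in turn, and we resolve this circularity with a fixed-point argument.

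## 3 IGD with Smooth Nonconvex Components

Throughout this section, $\Delta>0$, $G\ge0$, $0\le P\le\kappa$ and $\rho=P+G/\sqrt{\mu\Delta}$.

### 3.1 Convergence with Constant Step Sizes

We begin with a single instance that is hard for all constant step sizes.

**Theorem 3.1.** *Let $n\ge4$, $\kappa\ge C$, $\rho\ge C$ and $K\le c\kappa\rho$. There is a 4-dimensional instance in $\mathcal F(G,P)$ with $\operatorname{gap}(\mathbf x_0)\le\Delta$ such that, for every constant step size,*
$$\operatorname{gap}(\mathbf x_n^K)\ge\Delta/64.$$

The proof is in Appendix A.2. It uses a slow coordinate $x$ and an auxiliary coordinate $y$. At each value of $y$, the derivative $\partial_xF$ must be supplied by some components, but we may choose which ones. We say that these components carry the *load* at $y$.

Two blocks of components move $y$ up and down. The block processed while $y$ is high carries the load only where $y$ is low, and conversely. IGD then never sees a derivative in $x$.

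The matching upper bound is the following inequality, established in the proof of Theorem 4.4 of Kim et al.

**Proposition 3.2** (Kim et al., 2025). *For any instance in $\mathcal F(G,P)$ and any constant step size with $\eta nL\le1/(4\max\{1,P\})$,*
$$\operatorname{gap}(\mathbf x_n^K)\le e^{-\eta\mu nK/2}\operatorname{gap}(\mathbf x_0)+\frac{4\eta^2n^2L^2G^2}{\mu}.$$

For $\rho\ge1$ and fixed $\delta\in(0,1)$, the choice $\eta nL=\sqrt\delta/(4\rho)$ reaches the gap $\delta\Delta$ in $O(\kappa\rho)$ epochs. Theorem 3.1 is thus tight up to a constant factor.

### 3.2 Convergence with Arbitrary Step Sizes

A schedule can break the preceding mechanism by skipping the blocks that move $y$. Our main theorem shows that every schedule nevertheless has a hard instance.

**Theorem 3.3.** *Let $\rho\ge C$, $\kappa\ge C\log\rho$ and*
$$K\le\frac{c\,\kappa\rho}{\log^4\rho}.$$
*Fix any schedule, and suppose that one of the following holds:*

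*(a) all step sizes are at most $2/L$, and $n\ge\rho$;*

*(b) $P\ge3$ and $n\ge C(\rho+K)$.*

*Then there is an instance in $\mathcal F(G,P)$, of dimension $O(\log\rho)$ and with quadratic average $F$, such that*
$$\operatorname{gap}(\mathbf x_0)=\Delta\qquad\text{and}\qquad\operatorname{gap}(\mathbf x_n^K)\ge\Delta/4.$$

The proof is in Appendix A.3. We now take $\mathbf y\in\mathbb R^d$ and let each block of components move one coordinate of $\mathbf y$. Whatever the schedule, an epoch traces at most $2d$ nearly axis-parallel segments.

At each location, we give the load to a direction in which the trajectory rarely travels there. To defeat this rule, the schedule would have to cross many locations in all $d$ directions. A coloring lemma shows that this takes too many segments once $d\approx\log\rho$. We use this to build about $\kappa/d$ successive *gates* in the $x$ coordinate, each of which takes at least about $\rho/d^3$ epochs to cross.

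Part (b) also needs control of long steps. The next result, proved in Appendix A.4, provides it.

**Proposition 3.4.** *Let $n\ge16$ and $\kappa\ge4$. For every schedule, there is a 2-dimensional quadratic instance in $\mathcal F(0,3)$ with $\operatorname{gap}(\mathbf x_0)=\Delta$ and*
$$\operatorname{gap}(\mathbf x_n^K)\ge\frac{5\Delta}{7}\,800^{-2K}\prod_{k,i}\Big(1+\frac{\eta_i^kL}{4}\Big)^2.$$
*Consequently, either this instance has $\operatorname{gap}(\mathbf x_n^K)\ge\Delta$, or for every $\epsilon\in(0,2]$ at most $40K/\epsilon$ of the $nK$ step sizes exceed $\epsilon/L$.*

Taking $G=0$ in Theorem 3.3 shows that about $P\kappa$ epochs are necessary. Keeping $P$ bounded gives a lower bound on the rate.

**Corollary 3.5.** *Let $G>0$, $K\ge1$ and $\Lambda:=\log(e+K/\kappa)$.*

*(i) If $n\ge4$ and $\kappa\ge C$, some instance in $\mathcal F(G,0)$ satisfies, for every constant step size,*
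$$\operatorname{gap}(\mathbf x_n^K)\ge c\min\Big\{\frac{G^2}{\mu},\ \frac{L^2G^2}{\mu^3K^2}\Big\}.$$

*(ii) If $n\ge CK$ and $\kappa\ge C\Lambda^4$, then for every schedule some instance in $\mathcal F(G,3)$ satisfies the same bound divided by $\Lambda^8$. If all step sizes are at most $2/L$, the instance can be taken in $\mathcal F(G,0)$.*

*In each case, the initial gap is at most 64 times the final gap.*

The proof is in Appendix A.5. For $\kappa\ge C$, part (i) strengthens Theorem 4.3 of Kim et al. in three ways. It replaces $P=\kappa$ by $P=0$, removes the condition $n\le\kappa$, and gives the same rate for all $K\ge\kappa$.

## 4 IGD with Quadratic Components

The gates in Section 3 have rapidly varying Hessians. We now show that quadratic components cannot cause the same delay, although they can still delay IGD well beyond $\kappa$ epochs.

### 4.1 Convergence Analysis on Quadratics

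**Theorem 4.1.** *Let $256\le P\le\kappa$ and $n\ge160PK$. For every schedule, there is a quadratic instance in $\mathcal F(0,P)$ of dimension at most two such that*
$$\operatorname{gap}(\mathbf x_n^K)\ge\exp\Big(-\frac{CK}{\kappa\sqrt P}\Big)\operatorname{gap}(\mathbf x_0)>0.$$

The proof is in Appendix B.1. It finds an error term that has the same sign for all nonnegative step sizes. The idea comes from the order barrier for splitting methods with positive coefficients (Sheng, 1989; Suzuki, 1991), although we do not use those theorems.

**Theorem 4.2.** *For any quadratic instance in $\mathcal F(G,P)$ and any constant step size with*
$$0<\eta nL\le\frac{1}{8\min\{\sqrt{1+P},\,n\}},$$
*IGD satisfies*
$$\operatorname{gap}(\mathbf x_n^K)\le4\kappa e^{-\eta\mu nK}\operatorname{gap}(\mathbf x_0)+16\big(1+2\kappa e^{-\eta\mu nK}\big)\frac{\eta^2n^2L^2G^2}{\mu}.$$

The proof is in Appendix B.2. For $G=0$, the exponent matches Theorem 4.1 up to a constant factor. For $G>0$, the rate $\tilde O(L^2G^2/(\mu^3K^2))$ holds once $K\gtrsim\kappa\sqrt{1+P}$. The theorem also shows that Theorem 4.1 needs some lower bound on $n$.

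### 4.2 Comparison with Other Methods

We take $G=0$, $P=\kappa$ and $n$ large. Up to logarithms, the best schedule for IGD then needs $\kappa^2$ epochs on smooth components and $\kappa^{3/2}$ epochs on quadratic ones. With convex components, $\tilde O(\kappa)$ epochs suffice (Liu and Zhou, 2024).

**Gradient Descent.** Full gradient descent reduces the gap by a constant factor in $O(\kappa)$ passes. In the worst case, IGD is thus slower than the full-batch method by nearly a factor of $\kappa$. Sun and Ye (2021) prove a separation of a similar kind for cyclic coordinate descent.

**With-Replacement SGD.** Here $\|\nabla f_i(\mathbf x)\|\le L\|\mathbf x-\mathbf x^*\|$. A step of size $\mu/L^2$ on a uniformly random component therefore multiplies $\mathbb E\|\mathbf x-\mathbf x^*\|^2$ by at most $1-\kappa^{-2}$. When $n\ge C\kappa^2\log\kappa$, one epoch of samples achieves what takes IGD nearly $\kappa^2$ epochs.

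**FlipFlop.** Reversing the order in alternate epochs cancels the leading error term on quadratics (Rajput et al., 2022). The proofs of Theorem 3.3, Proposition 3.4 and Theorem 4.1 use only that each block of components is processed consecutively in every epoch. They remain valid when any predetermined set of epochs is reversed.

## 5 Conclusion

With nonconvex components, the slow phase of IGD ends at about $P\kappa$ epochs in general and at about $\kappa\sqrt P$ epochs on quadratics. When there are enough components, predetermined nonnegative step sizes change these thresholds by at most polylogarithmic factors.

Several questions remain. We do not know whether the factor $\log^4\rho$ can be removed, or what schedules can achieve when $n$ is small. The lower bounds in Section 3 concern a constant-factor reduction, so they miss the factor $\log(\Delta/\varepsilon)$ that the upper bound needs to reach accuracy $\varepsilon$. Negative, random and adaptive step sizes are outside our model.

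## A Proofs for Smooth Components

We first work in units where $\mu=1$ and $L=\kappa$. Call a family $f_1,\dots,f_n$ *normalized with error $H$* if:

- each $f_i$ is $\kappa/2$-smooth;
- the average $F$ is 1-strongly convex, with minimum $F(\mathbf 0)=0$;
- $\|\nabla f_i-\nabla F\|\le H$ everywhere.

The following two lemmas are proved in Appendix A.6.

**Lemma A.1.** *There is a universal $c_1\in(0,1/2]$ with the following property. Let $D>0$, $P\le\kappa$ and $H\le c_1(P+G/(\mu D))$. For every normalized family with error $H$, there are components $\tilde f_i$ that satisfy Assumptions 2.1 and 2.2, have average $\mu D^2F(\cdot/D)$, and obey*
$$\nabla\tilde f_i(D\mathbf x)=\mu D\,\nabla f_i(\mathbf x)\qquad\text{whenever }\|\mathbf x\|\ge1/2.$$

Thus the trajectory on $\tilde f_i$ with step sizes $\eta_i^k$ is $D$ times the normalized trajectory with step sizes $\mu\eta_i^k$, as long as the latter has norm at least $1/2$. We always take $\mu D^2\le2\Delta$, so we may fix
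$$H:=c_1\rho/2.$$

**Lemma A.2.** *Every set $V\subset\mathbb Z^d$ with $|V|\le8^d$ can be colored by $[d]$ so that each line parallel to the $j$-th axis contains at most 8 points of color $j$.*

### A.1 Construction of the Hard Instances

The variable is $(x,\mathbf y)\in\mathbb R\times\mathbb R^d$. Let $M\ge4$ be an integer and let $C_2$ be a universal constant fixed below. Put
$$\ell=\frac\kappa4,\qquad w=\frac{C_2d}{\kappa},\qquad r=dw,\qquad R=Mr,$$
and assume $w\le1/16$. Note that $\ell r=C_2d^2/4$.

**Gates.** Let $B=\lfloor1/(16w)\rfloor$, and let $a_b=1-(8b-4)w$ for $b\in[B]$. Fix a smooth function $\zeta$ that is supported in $(-4,4)$ and equals 1 on $[-3,3]$. Define
$$E_b(x)=\zeta\Big(\frac{x-a_b}{w}\Big)\frac{x^2-a_b^2}{2}.$$
These functions have disjoint supports inside $[1/2,1]$, and $E_b'(x)=x$ when $|x-a_b|\le3w$. For some $C_0\ge1$ depending only on $\zeta$,
$$|E_b|\le C_0w,\qquad|E_b'|\le C_0,\qquad|E_b''|\le C_0/w.$$
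We set $C_2=2^{12}e^8C_0$.

**Loads.** Let $\phi(s)=3s^2-2s^3$ and $\chi(s)=\phi(\max\{0,1-|s|\})$. Since $\phi(s)+\phi(1-s)=1$, the functions
$$\chi_v(\mathbf y)=\prod_{l=1}^d\chi(y_l/r-v_l),\qquad v\in\mathbb Z^d,$$
form a $C^1$ partition of unity. A *load* is an array $u$ with
$$0\le u_{b,i,v}\le8d,\qquad\frac1n\sum_{i=1}^nu_{b,i,v}=1\quad\text{for all }b,v.$$
Given a load, define
$$W_{b,i}(\mathbf y)=\sum_vu_{b,i,v}\chi_v(\mathbf y),\qquad g_i(x,\mathbf y)=\sum_b\big(W_{b,i}(\mathbf y)-1\big)E_b(x).$$
Then $\sum_ig_i=0$.

Write $y_l=r(\nu+s)$ with $\nu\in\mathbb Z$ and $s\in[0,1]$. As a function of $s$, we have $W_{b,i}=\alpha+(\alpha'-\alpha)\phi(s)$ for some $\alpha,\alpha'\in[0,8d]$. Hence
$$|\partial_lW_{b,i}|\le48d\,s(1-s)/r.$$
Since $|\phi'|\le3/2$ and $|\phi''|\le6$, every second partial derivative of $W_{b,i}$ is at most $48d/r^2$ in absolute value. Thus $\|\nabla W_{b,i}\|\le12\sqrt d/w$ and $\|\nabla^2W_{b,i}\|\le48/w^2$. It follows that
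$$|\partial_xg_i|\le8C_0d,\qquad|\partial_{y_l}g_i|\le48C_0\,s(1-s)\le\frac{\ell r}{d}\,s(1-s).\tag{1}$$
It also follows that $\|\nabla g_i\|\le20C_0d$ and $\|\nabla^2g_i\|\le68C_0d/w\le\kappa/4$. The Hessian bounds hold off a locally finite union of hyperplanes. This suffices for smoothness, because the gradients are continuous.

**Components.** Choose $2d$ disjoint blocks $I_{j,\sigma}\subset[n]$, for $j\in[d]$ and $\sigma\in\{\pm1\}$. Each consists of $m$ consecutive indices, where $n/(8d)\le m\le n/(2d)$. Put $\lambda=2m\ell/n$, so that $1\le\lambda\le\ell/d$.

Let $h(0)=0$, and let $h'(y)$ be the projection of $y$ onto $[-R,R]$. For $i\in I_{j,\sigma}$, define
$$f_i=\frac{x^2}2+\lambda\sum_{l=1}^d\Big(\frac{y_l^2}2-h(y_l)\Big)+g_i+\ell\big(h(y_j)-\sigma Ry_j\big).$$
For $i$ outside these blocks, omit the last term. For every load, the average is
$$F=\frac{x^2}2+\frac\lambda2\|\mathbf y\|^2.$$
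The function $f_i-g_i$ is separable with second derivatives in $[0,\ell]$, so $f_i$ is $\kappa/2$-smooth. Moreover,
$$\|\nabla f_i-\nabla F\|\le\lambda\sqrt d\,R+2\ell R+20C_0d\le C_2Md^2.$$
From now on we take $M=\lfloor H/(C_2d^2)\rfloor$. The family is then normalized with error $H$.

**One step.** Suppose that $0\le\eta\le2/\kappa$, so that $\eta\ell\le1/2$. Let $(x,\mathbf y)\in[0,2]\times[-R,R]^d$, and let $(x^+,\mathbf y^+)$ be the result of a step on $f_i$. By (1), $|\partial_xf_i|\le10C_0d$. Therefore
$$|x^+-x|\le w/2,\qquad\text{and}\qquad x^+=x-\eta W_{b,i}(\mathbf y)\,x\ \text{ if }|x-a_b|\le3w.\tag{2}$$
Outside $[1/2,1]$ we have $x^+=(1-\eta)x$, so $x^+\in[0,2]$ in all cases. For $i\in I_{j,\sigma}$,
$$\mathbf y^+=\mathbf y+\eta\ell(\sigma R-y_j)\mathbf e_j-\eta\nabla_{\mathbf y}g_i.\tag{3}$$
For $i$ outside the blocks, the middle term is absent.

### A.2 Proof of Theorem 3.1

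Take $d=1$ and $m=\lfloor n/4\rfloor\ge n/7$. The hypotheses give $w\le1/16$, $M\ge4$ and $K\le\kappa M/112$. Divide the first $4m$ indices into consecutive blocks $I_{1,+},J_+,I_{1,-},J_-$, in this order. Set
$$u_{b,i,v}=\begin{cases}n/m&\text{if }i\in J_+,\ v\le0,\ \text{ or }\ i\in J_-,\ v\ge1,\\0&\text{otherwise.}\end{cases}$$
Start from $(a_1,0)$, and note that $a_1\in[3/4,1]$.

**Moderate step sizes.** Let the normalized step size satisfy $1/(nK)\le\eta\le2/\kappa$. Put $q=(1-\eta\ell)^m$ and $\tau=(1-q)/(1+q)$. Then
$$\tau\ge\tfrac14\min\{1,\eta\ell m\}\ge\tfrac14\min\Big\{1,\frac{\kappa}{28K}\Big\}\ge\frac1M,$$
so $\tau R\ge r$.

Suppose that an epoch starts with $x=a_1$ and $y\in[-\tau R,0]$. At $x=a_1$ all the $E_b$ vanish, so $\partial_yg_i=0$. By (2) and (3), the epoch proceeds as follows.

1. The block $I_{1,+}$ has no load. It keeps $x$ fixed and moves $y$ to $y'=(1-q)R+qy\in[\tau R,(1-q)R]$.
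2. Since $y'\ge r$, we have $W_{1,i}(y')=0$ for $i\in J_+$. This block does not move the iterate.
3. The block $I_{1,-}$ keeps $x$ fixed and moves $y'$ to $y''=-(1-q)R+qy'\in[-\tau R,0]$.
4. Since $y''\le0$, the block $J_-$ does not move the iterate. Neither do the remaining components.

By induction, $x=a_1$ at all times. Apply Lemma A.1 with $\mu D^2=\Delta/2$. In the original units, the final gap is at least $9\mu D^2/32$ for every $\eta\in[1/(\mu nK),2/L]$.

**Small and large step sizes.** We treat these by the standard aggregation of coordinates. Add $\frac\mu2z_1^2+\frac L2z_2^2$ to every component, and start from $z_1=D$ and $z_2=D/\sqrt\kappa$. The instance stays in $\mathcal F(G,P)$, and its initial gap is at most $3\mu D^2/2\le\Delta$.

If $\eta<1/(\mu nK)$, the final value of $z_1$ is at least $(1-1/(nK))^{nK}D\ge D/4$. If $\eta>2/L$, then $|z_2|$ never decreases. In every case the final gap is at least $\mu D^2/32=\Delta/64$. ∎

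### A.3 Proof of Theorem 3.3

Steps 1 to 4 prove part (a), and Step 5 proves part (b). Use the construction of Appendix A.1 with
$$d=\lceil\log_2H\rceil,\qquad m=\lfloor n/(2d)\rfloor,$$
and put $N=\lfloor M/d\rfloor$. The hypotheses give
$$w\le\tfrac1{16},\qquad M\ge\max\{4,d\},\qquad2M+1\le2^d,\qquad m\ge\frac n{4d}\ge2N.$$
They also give $K\le BN$, because $BN\ge\kappa H/(128C_2^2d^4)$.

Start from $(1,\mathbf 0)$ and number all steps consecutively by $t$. Step $t$ starts at $(x_t,\mathbf y_t)$, uses component $i_t$, and has normalized size $\eta_t\le2/\kappa$. We will find a load for which every iterate has $x\ge1/2$. Lemma A.1 with $\mu D^2=2\Delta$ then proves (a).

Let $\mathcal Z=\{-M,\dots,M\}^d$. Call a load *admissible* if it satisfies two conditions:

- for $v\notin\mathcal Z$, we have $u_{b,i,v}=1$;
- for $v\in\mathcal Z$, we have $u_{b,i,v}=0$ unless $i$ lies in a block $I_{j,\sigma}$ with $\sigma v_j\le0$.

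The admissible loads form a nonempty, finite-dimensional, compact convex set $\mathcal U=\prod_b\mathcal U_b$. On $[-R,R]^d$, both $\chi_v$ and $\nabla\chi_v$ vanish for $v\notin\mathcal Z$.

**Step 1: The motion of $\mathbf y$.** Fix any admissible load. We check inductively that $\mathbf y$ stays in $[-R,R]^d$. In this box, components outside the blocks have $W_{b,i}=0$ and $\nabla W_{b,i}=0$, so they do not move $\mathbf y$.

A *run* is the sequence of steps on one block $I_{j,\sigma}$ in one epoch. Call a step of this run *early* if it starts with $\sigma y_j<r$.

If a step is not early, admissibility gives $W_{b,i}=0$ and $\nabla W_{b,i}=0$. By (3), only $y_j$ changes, and $\sigma y_j\le\sigma y_j^+\le R$.

For an early step, (1) gives $|\partial_{y_j}g_i|\le\ell r/4$. Since $R\ge4r$, equation (3) yields
$$\sigma y_j+\frac{\eta\ell R}{2}\ \le\ \sigma y_j^+\ \le\ \frac{R+r}{2}+\frac r8\ \le\ R.\tag{4}$$
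Thus $\sigma y_j$ is nondecreasing during the run, and the early steps form an initial segment of it. All early steps but the last keep $\sigma y_j$ in $[-R,r]$. By (4), their sizes sum to at most $4/\ell$.

Now let $l\ne j$ and write $y_l=r(\nu+s)$. By (1), a step changes $s$ by at most $\epsilon s(1-s)$, where $\epsilon=\eta\ell/d\le1/2$. Hence $s^+\in[0,1]$, and $y_l$ stays in $[-R,R]$. We also have
$$s^+\le(1+\epsilon)s,\qquad1-s^+\le(1+\epsilon)(1-s).$$
On $[0,1]$, the function $\phi$ is increasing and $\phi(s)/s^2$ is decreasing. So, for every integer $\nu'$,
$$\chi(y_l^+/r-\nu')\le(1+\epsilon)^2\chi(y_l/r-\nu').$$

Let $\bar{\mathbf y}$ be the starting point of the run $\mathcal R$, and let $v_{-j}$ denote $v$ without its $j$-th coordinate. Define
$$p_{\mathcal R}(v_{-j})=\prod_{l\ne j}\chi(\bar y_l/r-v_l).$$
This is a probability vector with at most $2^{d-1}$ nonzero entries. Multiply the preceding bound over the coordinates $l\ne j$ and over the earlier steps of the run. The total factor is at most $\exp(2d\cdot\frac\ell d\cdot\frac4\ell)=e^8$. Therefore
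$$\chi_v(\mathbf y_t)\le e^8p_{\mathcal R}(v_{-j})\qquad\text{for every early step }t\text{ of }\mathcal R.\tag{5}$$

**Step 2: A load that is optimal against its own trajectory.** Let $\beta_b:\mathbb R\to[0,1]$ be continuous, equal to 1 when $|x-a_b|\le w$, and positive exactly when $|x-a_b|<2w$. For the trajectory generated by $u\in\mathcal U$, define
$$\omega_{b,i,v}(u)=\sum_{t:\,i_t=i}\eta_t\,\beta_b(x_t)\,\chi_v(\mathbf y_t),\qquad v\in\mathcal Z.$$
The gradients are jointly continuous in the load and the point, so $\omega$ is continuous.

We use the standard existence argument for variational inequalities (Hartman and Stampacchia, 1966). By Brouwer's theorem, the map $u\mapsto\operatorname{Proj}_{\mathcal U}(u-\omega(u))$ has a fixed point. Fix such a load $u$ and its trajectory from now on. The optimality condition for the projection, together with the product form of $\mathcal U$, gives
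$$\sum_t\eta_t\beta_b(x_t)W_{b,i_t}(\mathbf y_t)=\langle\omega_b(u),u_b\rangle\le\langle\omega_b(u),u_b'\rangle\qquad\text{for all }b\text{ and }u_b'\in\mathcal U_b.\tag{6}$$

**Step 3: Few epochs give little progress.** Let $\mathcal E_b$ be the set of epochs that contain a step with $\beta_b(x_t)>0$.

*Claim. If $|\mathcal E_b|\le N$, then $\langle\omega_b(u),u_b\rangle\le w/2$.*

By (6), it suffices to exhibit one $u_b'\in\mathcal U_b$ with $\langle\omega_b(u),u_b'\rangle\le w/2$. Only the runs in $\mathcal E_b$ contribute to this quantity, and there are at most $2dN\le2M$ of them.

Let $V$ be the set of $v\in\mathcal Z$ such that $p_{\mathcal R}(v_{-j})>0$ for one of these runs $\mathcal R$, where $j$ is the direction of $\mathcal R$. Then
$$|V|\le2M\cdot2^{d-1}(2M+1)\le8^d.$$
Color $V$ by Lemma A.2, and color $\mathcal Z\setminus V$ arbitrarily.

For a run in direction $j$, let *layer $\nu$* be the set $\{|y_j/r-\nu|<1\}$. The last step of the run that starts in this layer, if there is one, is its *exit step* for the layer.

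We define $u_b'$ at a vertex $v\in\mathcal Z$ of color $j$ as follows. Choose $\sigma$ with $\sigma v_j\le0$. Remove from $I_{j,\sigma}$ every component that makes an exit step for layer $v_j$ in an epoch of $\mathcal E_b$. This removes at most $N\le m/2$ components. Spread the total load $n$ equally over the rest of the block. Each receives at most $2n/m\le8d$, so $u_b'\in\mathcal U_b$.

A run $\mathcal R$ on $I_{j,\sigma}$ contributes at most
$$\sum_{v\in\mathcal Z}\ \sum_{t\in\mathcal R}\eta_t\,u'_{b,i_t,v}\,\chi_v(\mathbf y_t)\tag{7}$$
to $\langle\omega_b(u),u_b'\rangle$. In any nonzero term, $v$ has color $j$ and $\sigma v_j\le0$. Moreover, step $t$ starts in layer $v_j$ and is not its exit step. In particular $t$ is early, so (5) applies and $v\in V$.

Fix such a $v$. Since $\sigma y_j$ is monotone, these steps both start and end in layer $v_j$, which has width $2r$. By (4), their sizes sum to at most $4r/(\ell R)=4/(\ell M)$.

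For each value of $v_{-j}$, at most 8 vertices of $V$ have color $j$. Hence (7) is at most
$$8d\cdot\frac4{\ell M}\cdot8\cdot e^8\sum_{v_{-j}}p_{\mathcal R}(v_{-j})\le\frac{2^8e^8d}{\ell M}.$$
Summing over at most $2M$ runs gives $2^9e^8d/\ell=2^{11}e^8w/C_2\le w/2$. This proves the claim.

**Step 4: Counting epochs.** Suppose that some iterate has $x<1/2$, and fix $b\in[B]$.

By (2), the first iterate with $x\le a_b+w$ has $x\ge a_b+w/2$. From then until $x$ drops below $a_b-w$, we have $\beta_b(x_t)=1$ and
$$0\le x_t-x_{t+1}\le\eta_tW_{b,i_t}(\mathbf y_t).$$
The left side of (6) therefore exceeds $w$. By the claim, $|\mathcal E_b|\ge N+1$.

The condition $x\le a_b-2w$ is preserved by every step. Indeed, by (2), $x$ cannot increase from $[a_b-3w,a_b-2w]$, and from lower values it increases by at most $w/2$.

So every step with $\beta_b(x_t)>0$ precedes every step with $\beta_{b+1}(x_t)>0$. That is, $\max\mathcal E_b\le\min\mathcal E_{b+1}$. It follows that $K\ge BN+1$, a contradiction. This proves (a).

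**Step 5: Unbounded step sizes.** Assume the hypotheses of (b). If the instance of Proposition 3.4 has final gap at least $\Delta$, we are done, because $\mathcal F(0,3)\subset\mathcal F(G,P)$.

Otherwise, at most $20K\le n/2$ components ever take a step larger than $2/L$. Set these components to zero. Let $\theta n$ be the number that remain, so that $\theta\in[1/2,1]$. Apply (a) to the remaining components and their step sizes, with the same $L$ and $G$ and with
$$\mu'=2\mu,\qquad P'=(P-1)/2,\qquad\Delta'=\Delta/\theta.$$
Here $P'\le\kappa'=\kappa/2$ and $\rho/3\le\rho'\le\rho$. The hypotheses of (a) thus hold after adjusting $c$ and $C$.

Let $F'$ be the average of the resulting components. The full average is $F=\theta F'$. It is $\mu$-strongly convex, with initial gap $\Delta$ and final gap at least $\Delta/4$. A remaining component satisfies
$$\|\nabla f_i-\nabla F\|\le G+(P'+1-\theta)\|\nabla F'\|\le G+P\|\nabla F\|.$$
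A zero component has gradient error $\|\nabla F\|$. Hence the instance lies in $\mathcal F(G,P)$. ∎

### A.4 Proof of Proposition 3.4

Define
$$\mathbf J_\varphi=\begin{pmatrix}\cos\varphi&\sin\varphi\\\sin\varphi&-\cos\varphi\end{pmatrix},\qquad\mathbf A_\varphi=\frac{3L}8\mathbf I-\frac{5L}8\mathbf J_\varphi.$$
The eigenvalues of $\mathbf A_\varphi$ are $-L/4$ and $L$. Let the first $\lfloor n/2\rfloor$ components be $\frac12\mathbf x^\top\mathbf A_0\mathbf x$, and let the others be $\frac12\mathbf x^\top\mathbf A_\varphi\mathbf x$.

Put $\alpha=\lfloor n/2\rfloor/n$ and $s=(1+\cos\varphi)/2$. If $s\le1/200$, then
$$\|\alpha\mathbf J_0+(1-\alpha)\mathbf J_\varphi\|^2=(2\alpha-1)^2+4\alpha(1-\alpha)s\le n^{-2}+s\le\frac1{100}.$$
In that case the eigenvalues of $\nabla^2F$ lie in $[5L/16,7L/16]$, and $\|\nabla^2f_i-\nabla^2F\|\le11L/16$. The instance then belongs to $\mathcal F(0,3)$.

For arbitrary $\varphi$, consider the $(1,1)$ entry of the linear map $\mathbf x_0\mapsto\mathbf x_n^K$. Since $\mathbf J_\varphi^2=\mathbf I$, the second half of each epoch acts as $a\mathbf I+a'\mathbf J_\varphi$, with $a,a'$ independent of $\varphi$. The entry is therefore a trigonometric polynomial of degree at most $K$. Conjugation by $\mathbf J_0$ shows that it is even in $\varphi$. So it equals $p(s)$ for a polynomial $p$ of degree at most $K$.

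At $\varphi=0$ all the matrices are diagonal, which gives
$$p(1)=\Pi:=\prod_{k,i}(1+\eta_i^kL/4).$$
We use Chebyshev's inequality: a real polynomial of degree at most $K$ that is bounded by 1 on $[-1,1]$ is bounded by $T_K(z)\le(2z)^K$ at each $z\ge1$. After rescaling $[0,1/200]$ to $[-1,1]$, the point $s=1$ becomes $z=399$. Hence some $s\in[0,1/200]$ has $|p(s)|\ge800^{-K}\Pi$.

Choose this $s$, and let $\mathbf x_0$ be a multiple of $\mathbf e_1$ with gap $\Delta$. The eigenvalue bounds give the stated inequality.

If the final gap is below $\Delta$, then $\Pi\le\sqrt{7/5}\,800^K\le e^{8K}$. For $\epsilon\le2$, each step larger than $\epsilon/L$ contributes at least $\log(1+\epsilon/4)\ge\epsilon/5$ to $\log\Pi$. There are thus at most $40K/\epsilon$ such steps. ∎

### A.5 Proof of Corollary 3.5

Take $P=0$ or $P=3$, as appropriate. We can obtain any value $\rho>P$ by choosing
$$\Delta=\frac{G^2}{\mu(\rho-P)^2}\ge\frac{G^2}{\mu\rho^2}.$$
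Let $C_3$ be a large universal constant. For (i), apply Theorem 3.1 with $\rho=C_3(1+K/\kappa)$.

For (ii), take $\rho=C_3(1+K/\kappa)\Lambda^4$. Then $\log\rho\le(5+\log C_3)\Lambda$, so $K\le c\kappa\rho/\log^4\rho$ once $C_3$ is large. The assumption $\kappa\ge C\Lambda^4$ gives the required lower bound on $\kappa$, and also $\rho=O(K)$. Hence $n\ge CK$ implies the required bound on $n$, and Theorem 3.3 applies. ∎

### A.6 Technical Lemmas

*Proof of Lemma A.1.* If $H\le G/(\mu D)$, take $\tilde f_i=\mu D^2f_i(\cdot/D)$. Otherwise $H\le c_1(P+H)$, so $H\le2c_1P$.

Let $\xi$ be a smooth radial function with values in $[0,1]$, equal to 0 for $\|\mathbf x\|\le1/4$ and to 1 for $\|\mathbf x\|\ge1/2$. We may assume $\|\nabla\xi\|,\|\nabla^2\xi\|\le C_1$, with $C_1$ independent of the dimension. Set $c_1=1/(12(1+C_1))$, and define
$$e_i=f_i-F-f_i(\mathbf 0),\qquad\hat f_i=F+\xi e_i.$$
We have $\sum_ie_i=0$ and $|e_i(\mathbf x)|\le H\|\mathbf x\|$. The $\hat f_i$ therefore average to $F$. Almost everywhere,
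$$\|\nabla^2\hat f_i\|\le\|(1-\xi)\nabla^2F+\xi\nabla^2f_i\|+3C_1H\le\kappa.$$
The gradient $\nabla(\xi e_i)$ has norm at most $(1+C_1)H\le P/4$. It vanishes unless $\|\mathbf x\|\ge1/4$, and there $\|\nabla F\|\ge1/4$. Hence
$$\|\nabla\hat f_i-\nabla F\|\le P\|\nabla F\|.$$
Finally, $\nabla\hat f_i=\nabla f_i$ for $\|\mathbf x\|\ge1/2$. Take $\tilde f_i=\mu D^2\hat f_i(\cdot/D)$. ∎

*Proof of Lemma A.2.* This is the axis-parallel case of the line-removal argument for the joints problem (Kaplan et al., 2010; Quilodrán, 2010). Coloring statements of this kind appear in Carbery and Valdimarsson (2014).

Suppose that $S\subset\mathbb Z^d$ is nonempty, and that every axis-parallel line meeting $S$ contains at least 9 of its points. Then $|S|\ge9^d$, by induction on $d$. Indeed, $S$ has at least 9 nonempty slices orthogonal to the last axis, and each slice has the same property in dimension $d-1$.

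Every nonempty subset of $V$ therefore meets some axis-parallel line in between 1 and 8 points. Color those points with the direction of the line, delete them, and repeat. A point receives color $j$ only when its own line in direction $j$ is selected, and no line is selected twice. ∎

## B Proofs for Quadratic Components

### B.1 Proof of Theorem 4.1

By Proposition 3.4, we may assume that at most $40PK\le n/4$ components ever take a step larger than $1/(PL)$. Choose $2\lceil n/4\rceil$ of the other components and call them *active*. Set all inactive components to zero. The fraction $\theta$ of active components is at least $1/2$.

Put $\epsilon=4/P\le1/64$. For an active step of size $\eta$, write $\gamma=\eta L/2\le\epsilon$. Let $S$ be the sum of $\gamma$ over all active steps.

**Case 1: $S<72K\sqrt\epsilon$.** Let every active component be $\mu x^2$. This one-dimensional instance lies in $\mathcal F(0,1)$. Each active step multiplies $x$ by $1-2\mu\eta\ge e^{-4\mu\eta}$. The final gap is thus at least $e^{-16S/\kappa}\ge e^{-2304K/(\kappa\sqrt P)}$ times the initial gap.

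**Case 2: $S\ge72K\sqrt\epsilon$.** Let the first half of the active components be $f_+$ and the second half be $f_-$, where
$$f_\pm(x,y)=\frac L4\big(\epsilon x^2\mp2xy+y^2\big).$$
These functions are $L$-smooth. We have
$$\nabla^2F=\frac{\theta L}{2}\operatorname{diag}(\epsilon,1)\succeq\frac LP\mathbf I\succeq\mu\mathbf I,\qquad\|\nabla^2f_i-\nabla^2F\|\le L.$$
So the instance lies in $\mathcal F(0,P)$. Start from $(1,0)$.

A step on $f_+$ gives $x^+=(1-\gamma\epsilon)x+\gamma y$ and $y^+=(1-\gamma)y+\gamma x$. The slope $s=y/x$ changes by a map that is increasing on $[-1,1]$ and satisfies
$$s^+-s=\frac{\gamma\big(1-(1-\epsilon)s-s^2\big)}{1-\gamma\epsilon+\gamma s}.$$
This increment is nonpositive at $s=2/3$, and it is at least $\gamma/2$ on $[-2/3,1/4]$. Steps on $f_-$ are symmetric under $y\mapsto-y$. Hence $x>0$ and $|s|\le2/3$ at all times.

Put $\delta=2\sqrt\epsilon\le1/4$, and call an active step *central* if it starts with $|s|<\delta$. Consider the steps on $f_+$ in one epoch. Once $s\ge\delta$, this remains true by monotonicity of the map. The central steps are therefore consecutive. All but the last stay within $(-\delta,\delta)$, so the central values of $\gamma$ sum to at most $4\delta+\epsilon\le9\sqrt\epsilon$.

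The same holds for $f_-$. The sum $S_0$ of $\gamma$ over all central steps thus satisfies
$$S_0\le18K\sqrt\epsilon\le S/4.$$

Now track $Q=x^2-y^2>0$. Direct expansion, with $\gamma\le\epsilon$ and $|y|\le x$, gives
$$\begin{aligned}Q^+&=Q+2\gamma y^2-(2\gamma\epsilon+\gamma^2-\gamma^2\epsilon^2)x^2\pm2\gamma^2(1-\epsilon)xy\\&\ge Q+\gamma(2s^2-5\epsilon)x^2.\end{aligned}$$
For a step that is not central, this yields $Q^+\ge(1+3\gamma\epsilon)Q\ge e^{2\gamma\epsilon}Q$. For a central step, we have $x^2\le\frac{16}{15}Q$, so $Q^+\ge(1-\frac{16}3\gamma\epsilon)Q\ge e^{-6\gamma\epsilon}Q$.

At the final iterate, therefore,
$$x^2\ge Q\ge\exp(2\epsilon S-8\epsilon S_0)\ge1.$$
The final gap is at least the initial gap. ∎

### B.2 Proof of Theorem 4.2

Translate so that $\mathbf x^*=\mathbf 0$. Write $\nabla f_i(\mathbf x)=\mathbf A_i\mathbf x+\mathbf b_i$, and put $\mathbf A=\nabla^2F$ and $T=\eta n$. Then $\sum_i\mathbf b_i=\mathbf 0$, $\|\mathbf b_i\|\le G$ and $TL\le1/8$.

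Scaling $\mathbf x$ to infinity in Assumption 2.2 gives $\mathbf A_i^2\preceq(1+P)^2\mathbf A^2$. The matrix square root is operator monotone, so $|\mathbf A_i|\preceq(1+P)\mathbf A$. Hence
$$\mathbf A_i^2\preceq L|\mathbf A_i|\preceq L(1+P)\mathbf A.\tag{8}$$
One epoch is an affine map $\mathbf z\mapsto\Phi\mathbf z+\mathbf e$. We bound its two parts in turn.

**The linear part.** Fix $\mathbf z$, and put
$$\mathbf g_i=\mathbf A_i\mathbf z,\qquad\Gamma^2=\frac1n\sum_i\|\mathbf g_i\|^2,\qquad q=\mathbf z^\top\mathbf A\mathbf z.$$
Let $\boldsymbol\delta_i$ be the displacement from $\mathbf z$ after $i$ steps with the $\mathbf b_j$ removed. Then
$$\boldsymbol\delta_i=-\eta\sum_{j\le i}\mathbf g_j+\mathbf r_i,\qquad\mathbf r_i=-\eta\sum_{j\le i}\mathbf A_j\boldsymbol\delta_{j-1}.$$
It follows that $\max_i\|\boldsymbol\delta_i\|\le2T\Gamma$ and $\|\mathbf r_i\|\le2T^2L\Gamma$. By symmetry of the $\mathbf A_i$,
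$$\begin{aligned}2\langle\mathbf z,\boldsymbol\delta_n\rangle&=-2Tq+2\eta^2\sum_{j<i}\langle\mathbf g_i,\mathbf g_j\rangle-2\eta\sum_i\langle\mathbf g_i,\mathbf r_{i-1}\rangle\\&\le-2Tq+T^2\|\mathbf A\mathbf z\|^2-T^2\Gamma^2/n+4T^3L\Gamma^2.\end{aligned}$$
We also have $\|\boldsymbol\delta_n\|^2\le2T^2\|\mathbf A\mathbf z\|^2+T^3L\Gamma^2$ and $\|\mathbf A\mathbf z\|^2\le Lq$. Adding these bounds gives
$$\|\Phi\mathbf z\|^2\le\|\mathbf z\|^2-2Tq+3T^2Lq+T^2\Gamma^2(5TL-1/n).$$
If $TL\le1/(8n)$, the last term is nonpositive. If $TL\le1/(8\sqrt{1+P})$, it is at most $5Tq/64$ by (8). In both cases,
$$\|\Phi\mathbf z\|^2\le\|\mathbf z\|^2-T\,\mathbf z^\top\mathbf A\mathbf z\le(1-T\mu)\|\mathbf z\|^2.\tag{9}$$

**The offset.** Apply the displacement estimate from $\mathbf 0$, with $\mathbf b_i$ in place of $\mathbf g_i$. Since the $\mathbf b_i$ sum to zero, it gives $\|\mathbf e\|\le2T^2LG$.

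By (9), the epoch map has a fixed point $\bar{\mathbf z}$. Put $\bar q=\bar{\mathbf z}^\top\mathbf A\bar{\mathbf z}$. Substituting $\Phi\bar{\mathbf z}=\bar{\mathbf z}-\mathbf e$ into (9) gives
$$T\bar q\le2\|\mathbf e\|\|\bar{\mathbf z}\|\le2\|\mathbf e\|\sqrt{\bar q/\mu}.$$
Hence $\bar q\le16T^2L^2G^2/\mu$.

Finally, $\mathbf x_n^K=\bar{\mathbf z}+\Phi^K(\mathbf x_0-\bar{\mathbf z})$, so
$$\operatorname{gap}(\mathbf x_n^K)\le\bar q+Le^{-T\mu K}\|\mathbf x_0-\bar{\mathbf z}\|^2\le\bar q+\kappa e^{-T\mu K}\big(4\operatorname{gap}(\mathbf x_0)+2\bar q\big).$$
Inserting the bound on $\bar q$ proves the theorem. ∎
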